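# Can Pair Sums Replace a Model? An Asymptotic Study of Direct Policy Iteration under Process Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **linear quadratic regulator (LQR)** problem, the sum of two transitions is again a transition. Song and Iannelli use this fact to cancel the excitation in noise-free **direct policy iteration (DPI)**. We ask what such sums are worth statistically. We consider Gaussian process noise and dither, one batch of data generated by a stabilizing gain, and the limit of a long batch.

In **DPI of order k**, each transition is added to k−1 distant partners. Order one is least-squares policy iteration. The largest order is **indirect policy iteration (IPI)**, up to a bias correction. For every fixed k we compute the asymptotic covariance exactly. Whenever the asymptotic excess cost of IPI is nonzero, that of DPI is larger by the factor

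$$1+\frac{k+3}{(k+1)^2}+\frac{\kappa}{k+1},$$

with an explicit problem constant κ.

We then consider, on stationary data, all estimators that set non-anticipating weighted sums of these Bellman residuals to zero. We determine their best variance up to absolute factors in its size and in a spectral cutoff. If the value matrix is well conditioned and the signal-to-noise ratio is bounded, the unweighted scheme is optimal in this class up to a constant. In that case, coming within a constant factor of IPI requires an order at least proportional to the state dimension.

## 1 Introduction

Song and Iannelli [1] compare indirect and direct policy iteration on noise-free data and leave noise to future work. Their direct scheme writes the Bellman equation for the sum of two transitions with opposite dithers. This step uses the linearity of the plant without estimating it. We ask how much of the statistical advantage of a model can be recovered in this way, and how many sums are needed.

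Under noise, Tu and Recht [2] showed that least-squares temporal difference learning (LSTD) can lose a factor of the state dimension against a model-based estimate of the value function. Their lower bound concerns one estimator, run on-policy with known average cost. The case k = 1 of our Theorem 1 is a Q-function counterpart of their calculation. Krauth, Tu and Recht [3] gave finite-sample upper bounds for least-squares policy iteration (LSPI) [4]. Cheikhi and Russo [5] explained the gap by viewing LSTD as a regression in an oversized model class, a view that we also use.

For exact data, Lopez, Alsalti and Müller [6] used a matrix Bellman equation that includes products of different samples, and [7] compares the sample counts of related parameterizations. We know of no earlier analysis of the statistical range between single-sample Bellman equations and identification.

Our contributions are:

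1. A family of direct methods that connects LSPI to IPI, with its exact asymptotic covariance (Theorem 1).
2. Lower bounds for all non-anticipating weightings of the residuals on stationary data, and a construction that matches them up to absolute factors in size and cutoff (Theorems 2 and 3).
3. The resulting comparison of control costs (Theorem 4).

The variance results are asymptotic and assume Gaussian noise. The lower bounds concern the class in Definition 1 and are not information-theoretic.

Several ideas come from elsewhere. Linear combinations of samples are used in mixup [8], and the trade-off between block size and variance is familiar from incomplete U-statistics [9]. Optimizing over weights follows Chamberlain [10]. The split of a spectrum into head and tail follows [11].

**Notation.** $\mathbb S^p$ denotes the symmetric $p\times p$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive absolute constants whose values may change.

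## 2 Problem Setting and Policy Iteration

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad \theta=[A,\ B],\quad d_t=[x_t^T,u_t^T]^T,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $p=n+m$. For a stabilizing gain $K$, let $J(K)$ be the long-run average of $x_t^TQx_t+u_t^TRu_t$ under $u_t=Kx_t$. The optimal gain is $K^*$.

**Assumption 1.** $Q,R\succ0$, and a stabilizing gain $K_1$ is given. The data are $T$ transitions of one trajectory with fixed initial state and input $u_t=K_1x_t+\eta_t$. The vectors $w_t\sim\mathcal N(0,\Omega)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are mutually independent, with $\Omega,\Sigma_\eta\succ0$. Both $\theta$ and $\Omega$ are unknown.

Let $\Sigma\succ0$ be the stationary covariance of $d_t$, and let $\Sigma_x$ be its state block. Set $\bar Q=\operatorname{diag}(Q,R)$ and $N_K=[I,K^T]^T$. Policy iteration uses the plant only through the operator $\mathcal T(P)=\theta^TP\theta$:

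- **Policy evaluation (PE):**
$$H_i=\bar Q+\mathcal T(P_i),\qquad P_i=N_{K_i}^TH_iN_{K_i}.\tag{2}$$
- **Policy improvement (PI):**
$$K_{i+1}=-(H_i)_{uu}^{-1}(H_i)_{ux}.\tag{3}$$

All $K_i$ are stabilizing, and $(K_i,P_i,H_i)\to(K^*,P^*,H^*)$ [12]. Every method below replaces $\mathcal T$ by a linear operator $\hat{\mathcal T}$ computed from the batch, and uses it in all iterations.

**Measure of accuracy.** Fix $P\succ0$ and define the normalized error

$$\Delta=\Sigma^{1/2}\big(\hat{\mathcal T}(P)-\mathcal T(P)\big)\Sigma^{1/2}.$$

For $Z\in\mathbb S^p$, let $V(Z)$ be the variance of the limit law of $\sqrt T\langle Z,\Delta\rangle$. The results are expressed through

$$M=\Sigma^{1/2}\theta^TP\Omega P\theta\,\Sigma^{1/2},\qquad \beta=\tfrac12\operatorname{tr}\big((P\Omega)^2\big),\qquad a=\beta+\operatorname{tr}M.\tag{4}$$

Here $M$ describes the part of the Bellman residual that is linear in the noise, and $\beta>0$ describes the quadratic part.

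## 3 Indirect Policy Iteration: Data → Models → Controllers

IPI uses the least-squares model

$$\hat\theta=\Big(\sum_t x_{t+1}d_t^T\Big)\Big(\sum_t d_td_t^T\Big)^{-1},\qquad \hat{\mathcal T}_{\rm IPI}(P)=\hat\theta^TP\hat\theta.$$

The following standard calculation is our benchmark.

**Proposition 1.** Under Assumption 1, $\sqrt T(\hat{\mathcal T}_{\rm IPI}-\mathcal T)$ is asymptotically centered Gaussian, and

$$V_{\rm IPI}(Z)=4\operatorname{tr}(Z^2M).$$

The proof is in Appendix A.3.

## 4 Direct Policy Iteration of Order k: Data → Pair Sums → Controllers

**Data arrangement.** The pairs in [1] are adjacent in time. Under process noise, the second state of such a pair contains the noise of the first transition, so regressor and noise are correlated. We therefore choose distant partners. Let $T=kL$ and, for $t=1,\dots,L$, set

$$D_t=[d_t,d_{t+L},\dots,d_{t+(k-1)L}].$$

Let $X_t$ and $W_t$ contain the corresponding next states and noises, so that $X_t=\theta D_t+W_t$.

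**Estimator.** For $v\in\mathbb R^k$, the pair $(D_tv,X_tv)$ is a transition with noise $W_tv$. Its residual, for a candidate $Y$ of $\mathcal T(P)$ and a candidate $\lambda$ of $\operatorname{tr}(P\Omega)$, is $v^T\mathcal E_tv$, where

$$\mathcal E_t(Y,\lambda)=X_t^TPX_t-D_t^TYD_t-\lambda I_k.\tag{5}$$

Single transitions and pair sums, that is, $v=e_i$ and $v=e_i+e_j$, determine the whole matrix $\mathcal E_t$. We define $\hat{\mathcal T}_k(P)$ as the $Y$-component of the minimizer of $\sum_t\|\mathcal E_t(Y,\lambda)\|_F^2$. The normal equations are

$$\sum_tD_t\mathcal E_tD_t^T=0,\qquad\sum_t\operatorname{tr}\mathcal E_t=0.\tag{6}$$

Substituting $P=N_K^THN_K$ and $Y=H-\bar Q$ turns $\mathcal E_t$ into a matrix of Bellman residuals. Then (6) is a linear system for $(H,\lambda)$, so PE is carried out without estimating $\theta$. For $k=1$ this is average-cost LSPI. The other extreme is described next.

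**Proposition 2.** Let $k=T>p$, and let $D=D_1$ have full row rank. With $X=X_1$ and $\hat\Omega=(X-\hat\theta D)(X-\hat\theta D)^T/(T-p)$,

$$\hat{\mathcal T}_T(P)=\hat\theta^TP\hat\theta-\operatorname{tr}(P\hat\Omega)\,(DD^T)^{-1}.$$

**Variance analysis.** Define $\alpha_k=1+(k+3)/(k+1)^2\in(1,2]$.

**Theorem 1.** Let Assumption 1 hold, fix $k\ge1$, and let $T=kL\to\infty$. Then $\hat{\mathcal T}_k$ is well defined with probability tending to one, $\sqrt T(\hat{\mathcal T}_k-\mathcal T)$ is asymptotically centered Gaussian, and

$$V_k(Z)=\alpha_kV_{\rm IPI}(Z)+\frac{4a}{k+1}\|Z\|_F^2.\tag{7}$$

Both proofs are in Appendix A.3. The last term of (7) carries the dimensional loss of LSPI, and pair sums reduce it in proportion to $1/(k+1)$.

## 5 Limits of Direct Estimation

One might hope to remove this term by weighting the residuals better. To study this, we use the **stationary model**, in which the $k$ columns of $(D_t)_{t\in\mathbb Z}$ are independent stationary trajectories of the closed loop in Assumption 1. Appendix A.3 shows that the blocks of Section 4 approach this model.

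**Definition 1.** A *direct estimator of order $k$* is specified by weights

$$G_t^j=g^j(D_t,D_{t-1},\dots)\in\mathbb S^k,\qquad j=1,\dots,\tfrac{p(p+1)}2+1,$$

with finite third moments, such that the linear map

$$(Y,\lambda)\mapsto\big(\mathbb E\langle G_t^j,D_t^TYD_t+\lambda I\rangle\big)_j$$

is invertible. The estimate $\hat{\mathcal T}(P)$ is the $Y$-component of the solution of $\sum_{t=1}^L\langle G_t^j,\mathcal E_t(Y,\lambda)\rangle=0$ for all $j$. The functions $g^j$ may depend on the true plant.

The class contains (6). For $k=1$ it contains weighted, instrumental-variable and eligibility-trace versions of LSTD for Q-functions.

The estimator uses *$r$ equations per sample* if all weights lie in a fixed subspace $\mathcal L\subseteq\mathbb S^k$ of dimension $rk$. For example, $\mathcal L$ may be spanned by $vv^T$ for a prescribed list of combinations $v$. One can always take $r=(k+1)/2$.

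Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $M$, let $\mu_{>h}=\sum_{j>h}\mu_j$, and put

$$\phi_h(Z)=\operatorname{tr}(Z^2M)+\frac{\beta+\mu_{>h}}{k}\|Z\|_F^2.$$

**Theorem 2.** In the stationary model, every direct estimator of order $k$ satisfies the following for all $Z\in\mathbb S^p$.

1. If it uses $r$ equations per sample, then
$$V(Z)\ge V_{\rm IPI}(Z)+\frac{2\beta}{r}\|Z\|_F^2\ge V_{\rm IPI}(Z)+\frac{4\beta}{k+1}\|Z\|_F^2.$$
2. $V(Z)\ge c\,\phi_{8k}(Z)$.
3. If $\epsilon:=k\|M\|/a\le1/16$, then $V_k(Z)\le(1+C\epsilon)V(Z)$.

The proof is in Appendix A.4. Item 1 shows that no fixed order matches IPI. It also shows that larger blocks cannot remove the $\beta$-term unless more equations are formed. Item 3 shows that the leading constant in (7) cannot be improved when $k$ is small compared with the effective rank $a/\|M\|$.

Item 2 is sharp for every plant, up to absolute factors in its size and cutoff.

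**Theorem 3.** In the stationary model, for each $k$ there is a direct estimator of order $k$, with weights depending on $\Sigma$ and $M$, such that

$$V(Z)\le C\phi_{\lfloor k/8\rfloor}(Z)\qquad\text{for all }Z\in\mathbb S^p.$$

The proof is in Appendix A.5. Thus the best weights remove about $k$ leading eigenvalues of $M$ from the loss $a=\beta+\operatorname{tr}M$. They cannot remove the remaining eigenvalues or $\beta$.

## 6 Comparison of IPI and DPI

Take $P=P^*$ in (4), and write $N=N_{K^*}$ and $F=A+BK^*$. For $\Xi\in\mathbb S^p$, define

$$\delta P=N^T\Xi N+F^T\delta P\,F,\qquad \delta K=-(H^*_{uu})^{-1}[0,\ I_m]\,(\Xi+\theta^T\delta P\,\theta)N.\tag{8}$$

Let $\Sigma_*$ solve $\Sigma_*=F\Sigma_*F^T+\Omega$. The entries of $(H_{uu}^*)^{1/2}\,\delta K\,\Sigma_*^{1/2}$ are linear in $\Xi$. Write them as $\langle Z_j,\Sigma^{1/2}\Xi\Sigma^{1/2}\rangle$ with $Z_j\in\mathbb S^p$, $j=1,\dots,mn$, and set $\Gamma=\sum_jZ_j^2$.

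Finally, let $\chi$ be the condition number of $\Omega^{1/2}P^*\Omega^{1/2}$, and define the signal-to-noise ratio

$$s=\|\Omega^{-1/2}\Sigma_x\Omega^{-1/2}\|-1.$$

**Theorem 4.** Under Assumption 1, consider IPI, DPI of fixed order $k$, or, in the stationary model, any direct estimator of order $k$. With probability tending to one, the iteration (2)–(3) with $\hat{\mathcal T}$ converges from $K_1$ to a stabilizing gain $\hat K$. Moreover, $T(J(\hat K)-J(K^*))$ has a limit law with mean

$$\mathcal R=\sum_jV(Z_j).$$

Suppose $\mathcal R_{\rm IPI}=4\operatorname{tr}(\Gamma M)>0$, and put $\kappa=a\operatorname{tr}\Gamma/\operatorname{tr}(\Gamma M)$. Then

$$\frac{\mathcal R_k}{\mathcal R_{\rm IPI}}=1+\frac{k+3}{(k+1)^2}+\frac{\kappa}{k+1}.\tag{9}$$

Every direct estimator of order $k$ satisfies $\mathcal R_k\le\max\{2,1+2s\}\,\mathcal R$ and

$$\frac{\mathcal R}{\mathcal R_{\rm IPI}}\ge1+\frac1{k+1}\max\Big\{\frac{\kappa}{1+2s},\ \frac{n}{2s\chi^2}\Big\}.\tag{10}$$

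The proof is in Appendix A.6. It has the following consequences.

- **Sufficient order.** DPI comes within a factor $1+\varepsilon$ of IPI once $k+1\ge(\kappa+2)/\varepsilon$.
- **Necessary order.** No direct estimator does so unless $k+1\ge\kappa/((1+2s)\varepsilon)$.
- **Dimension.** If $s$ and $\chi$ are bounded, the necessary order is at least proportional to $n/\varepsilon$.

**Example.** Let $A=0$, $B=Q=R=\Omega=I_n$, $K_1=0$ and $\Sigma_\eta=\sigma^2I$ with $\sigma\ge1$. Then $P^*=I$, $F=0$ and $\delta K=-\Xi_{ux}/2$. This gives

$$M=\operatorname{diag}(0,\sigma^2I_n),\qquad\beta=\frac n2,\qquad\Gamma=\frac{n}{8\sigma^2(1+\sigma^2)}I_{2n}.$$

Therefore

$$\mathcal R_{\rm IPI}=\frac{n^2}{2(1+\sigma^2)},\qquad\frac{\mathcal R_k}{\mathcal R_{\rm IPI}}=\alpha_k+\frac{(2+\sigma^{-2})\,n}{k+1}.$$

For $k\le n/16$ we have $\mu_{>8k}\ge n\sigma^2/2$. Items 1 and 2 of Theorem 2 then show that every direct estimator has ratio at least $c(1+n/k)$, for all $k$ and uniformly in $\sigma$. The gap thus persists when the process noise is small compared with the dither. By item 3, for $k\le n/16$ no weighting improves on $\mathcal R_k$ by more than a factor $1+Ck/n$.

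## 7 Takeaways

Under the assumptions above:

- **LSPI and bias-corrected IPI are the endpoints of one family**, indexed by how many transitions are paired with each other.
- **Pair sums close the asymptotic gap at rate $1/k$**, without estimating a model.
- **Weighting cannot replace these additional equations** within the class of Definition 1.

## 8 Future Works

- Finite-sample bounds in which $k$, $n$ and $T$ grow together.
- Data-driven estimation of the weights in Theorem 3.
- Partners that are adjacent in time, correlated dithers as in [1], and measurement noise.

## Appendix

### A.1 Gaussian estimates

Let $\bar D$ be a $p\times k$ matrix with independent standard Gaussian entries, and define

$$\Psi(Z)=\bar D^TZ\bar D-\operatorname{tr}(Z)I_k.$$

**Lemma 1.** For $Y,Z,M\in\mathbb S^p$ and $U,U'\in\mathbb S^k$,

$$\mathbb E\big[\langle U,\Psi(Y)\rangle\langle U',\Psi(Z)\rangle\big]=2\langle U,U'\rangle\langle Y,Z\rangle,\tag{11}$$

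$$\mathbb E\langle\Psi(Y),\Psi(Z)\rangle=k(k+1)\langle Y,Z\rangle,\tag{12}$$

$$\mathbb E\operatorname{tr}\big(\Psi(Z)^2\Psi(M)\big)=k(k^2+3k+4)\operatorname{tr}(Z^2M),\tag{13}$$

$$\mathbb E\|\Psi(M)\Psi(Z)\|_F^2\le\big(k^4\|M\|^2+59k^3\|M\|_F^2\big)\|Z\|_F^2.\tag{14}$$

*Proof.* The scalar $\langle U,\Psi(Y)\rangle$ is the centered quadratic form of $\operatorname{vec}\bar D$ with matrix $U\otimes Y$. This gives (11). Summing over an orthonormal basis of $\mathbb S^k$ gives (12).

For the other two formulas, apply Wick's formula. Centering removes all pairings within a factor.

The sum $\sum_{i,j,l}\Psi(Z)_{ij}\Psi(Z)_{jl}\Psi(M)_{li}$ has eight admissible pairings. Each contributes $\operatorname{tr}(Z^2M)$ times $k$ to the number of free column indices. One pairing leaves three indices free, three leave two, and four leave one. This proves (13).

The expression $\operatorname{tr}(\Psi(Z)^2\Psi(M)^2)$ has 60 admissible pairings. Exactly one leaves all four column indices free, and it contributes $k^4\operatorname{tr}(Z^2M^2)$. Each of the others contributes a power of $k$, at most $k^3$, times one of

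$$\operatorname{tr}Z^2\operatorname{tr}M^2,\qquad(\operatorname{tr}ZM)^2,\qquad\operatorname{tr}(Z^2M^2),\qquad\operatorname{tr}(ZMZM).$$

All four are bounded in absolute value by $\|Z\|_F^2\|M\|_F^2$. ∎

We use two published facts. First, Gaussian hypercontractivity [13, Ch. 5], applied entrywise, gives

$$(\mathbb E\|f\|_F^4)^{1/2}\le3^\ell\,\mathbb E\|f\|_F^2\tag{15}$$

for every matrix $f$ of polynomials of degree at most $\ell$ in Gaussian variables.

Second, let $U$ be an $h\times q$ standard Gaussian matrix with $q-h\ge4$. By [14, Prop. 10.4],

$$\mathbb P\Big(\|U^\dagger\|\ge\frac{e\sqrt q}{q-h+1}\,y\Big)\le y^{-(q-h)},\qquad y\ge1.$$

Integration gives

$$\mathbb E\|(UU^T)^{-1}\|^3\le C/q^3\qquad\text{if }q\ge8h.\tag{16}$$

For $h=1$, (16) also follows from $\mathbb E(\chi_q^2)^{-3}=[(q-2)(q-4)(q-6)]^{-1}$.

### A.2 The variance of a direct estimator

In the stationary model, $\bar D_t=\Sigma^{-1/2}D_t$ is standard Gaussian. We omit $t$ inside expectations and put

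$$S=\bar D^TM\bar D+\beta I=aI+\Psi(M).$$

**Lemma 2.** For a direct estimator, $\sqrt T(\hat{\mathcal T}-\mathcal T)$ is asymptotically centered Gaussian. For each $Z$ there is a unique linear combination $G$ of its weights such that

$$\mathbb E[\bar DG\bar D^T]=Z,\qquad\mathbb E\operatorname{tr}G=0,\tag{17}$$

and

$$V(Z)=4k\,\mathbb E\operatorname{tr}(GSG)=4k\big(\mathbb E\|M^{1/2}\bar DG\|_F^2+\beta\,\mathbb E\|G\|_F^2\big).\tag{18}$$

*Proof.* At the true parameters, (5) equals

$$E_t=D_t^T\theta^TPW_t+W_t^TP\theta D_t+W_t^TPW_t-\operatorname{tr}(P\Omega)I.$$

The matrix $W_t$ is independent of $\mathcal F_t=\sigma(D_t,D_{t-1},\dots)$, and $E_t$ is $\mathcal F_{t+1}$-measurable. Hence $\langle G_t,E_t\rangle$ is a stationary ergodic martingale difference for every linear combination $G_t$ of the weights.

Its parts that are linear and quadratic in $W_t$ are conditionally uncorrelated. Their conditional variances are $4\operatorname{tr}(G_t\bar D_t^TM\bar D_tG_t)$ and $4\beta\|G_t\|_F^2$. Both are integrable by Hölder's inequality.

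With $\delta=\hat\lambda-\operatorname{tr}(P\Omega)$, the estimating equations read

$$\frac1L\sum_t\langle G_t^j,\bar D_t^T\Delta\bar D_t+\delta I\rangle=\frac1L\sum_t\langle G_t^j,E_t\rangle.$$

By the ergodic theorem, the linear map on the left converges to its invertible mean. The central limit theorem for stationary ergodic martingale differences [15] applies to the right side, jointly over $j$ and over a basis of matrices $P$. This gives asymptotic normality.

By invertibility, exactly one combination $G$ satisfies $\mathbb E\langle G,\bar D^TY\bar D+\lambda I\rangle=\langle Z,Y\rangle$ for all $(Y,\lambda)$. This condition is (17). It gives

$$\sqrt T\langle Z,\Delta\rangle=\sqrt{k/L}\,\sum_t\langle G_t,E_t\rangle+o_P(1),$$

and (18) follows. ∎

### A.3 Proofs of Propositions 1 and 2 and Theorem 1

**Reduction to the stationary model.** The $k$ segments of the trajectory are driven by disjoint sets of noises. Extend each segment's noises into the past by independent copies, and form the corresponding stationary trajectory. These $k$ trajectories are independent.

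The actual and stationary states of a segment differ at local time $t$ by $(A+BK_1)^{t-1}$ times their initial difference. This initial difference has all moments bounded uniformly in $L$. Consequently, for any fixed polynomial in $(D_t,W_t)$, the sums over $t\le L$ in the two models differ by $O_P(1)$.

Both least squares and (6) are built from such sums, and $O_P(1)$ is negligible at scale $\sqrt L$. It therefore suffices to work in the stationary model.

**Proposition 1.** We have $\hat\theta-\theta=T^{-1}\sum_tw_td_t^T\Sigma^{-1}+o_P(T^{-1/2})$. Hence

$$\sqrt T\langle Z,\Delta\rangle=\frac2{\sqrt T}\sum_td_t^T\Sigma^{-1/2}Z\Sigma^{1/2}\theta^TPw_t+o_P(1).$$

The summands are martingale differences with variance $\operatorname{tr}(ZMZ)$. Apply [15], jointly over bases of $Z$ and $P$. ∎

**Proposition 2.** The first equation in (6) gives $Y=\hat\theta^TP\hat\theta-\lambda(DD^T)^{-1}$. The second then becomes

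$$\operatorname{tr}\big(P(XX^T-\hat\theta DD^T\hat\theta^T)\big)=(T-p)\lambda.$$

Thus $\lambda=\operatorname{tr}(P\hat\Omega)$. ∎

**Theorem 1.** The weights in (6) span $\{\Psi(Y)+\lambda I\}$. By (12) and $\mathbb E\Psi(Y)=0$, they satisfy Definition 1, and the combination in (17) is

$$G=\frac{\Psi(Z)}{k(k+1)}.$$

Insert $S=aI+\Psi(M)$ into (18) and use (12) and (13):

$$V_k(Z)=\frac{4k}{k^2(k+1)^2}\Big[ak(k+1)\|Z\|_F^2+k(k^2+3k+4)\operatorname{tr}(Z^2M)\Big].$$

This is (7). ∎

### A.4 Proof of Theorem 2

Let $Z\ne0$, and let $G$ satisfy (17).

**Item 1.** We bound the two terms of (18) separately. By (17),

$$\operatorname{tr}(Z^2M)=\mathbb E\langle M^{1/2}\bar DG,\ M^{1/2}Z\bar D\rangle.$$

Also, $\mathbb E\|M^{1/2}Z\bar D\|_F^2=k\operatorname{tr}(Z^2M)$. Cauchy–Schwarz gives

$$k\,\mathbb E\|M^{1/2}\bar DG\|_F^2\ge\operatorname{tr}(Z^2M).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Again by (17),

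$$\|Z\|_F^2=\mathbb E\langle G,\Psi(Z)\rangle=\mathbb E\langle G,\Pi\Psi(Z)\rangle.$$

Equation (11) gives $\mathbb E\|\Pi\Psi(Z)\|_F^2=2rk\|Z\|_F^2$. Hence $k\,\mathbb E\|G\|_F^2\ge\|Z\|_F^2/(2r)$. Inserting both bounds into (18) proves item 1.

**Two auxiliary bounds.** Applying Cauchy–Schwarz to $\|Z\|_F^2=\mathbb E\langle S^{1/2}G,S^{-1/2}\Psi(Z)\rangle$ yields

$$V(Z)\ge\frac{4k\|Z\|_F^4}{\mathbb E\operatorname{tr}\big(\Psi(Z)S^{-1}\Psi(Z)\big)}.\tag{19}$$

We also claim that

$$(\mathbb E\|S^{-1}\|^2)^{1/2}\le\frac{C}{\beta+\mu_{>8k}}.\tag{20}$$

Since $\|S^{-1}\|\le1/\beta$, it suffices to prove the bound $C/\mu_{>8k}$ when $\mu_{>8k}>0$. Diagonalize $M$ and divide the rows of $\bar D$ into consecutive groups of size $q=8k$. Then

$$S\succeq\sum_{1\le g\le p/q}\mu_{gq}U_gU_g^T,$$

where each $U_g$ is a $k\times q$ standard Gaussian matrix. Monotonicity of the eigenvalues gives $\omega:=\sum_g\mu_{gq}\ge\mu_{>q}/q$. By superadditivity of $\lambda_{\min}$, convexity of $y\mapsto y^{-2}$, and (16),

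$$\mathbb E\|S^{-1}\|^2\le\omega^{-2}\,\mathbb E\|(U_1U_1^T)^{-1}\|^2\le C/\mu_{>q}^2.$$

This proves (20).

**Item 2.** By Cauchy–Schwarz, (12), (15) and (20), the denominator of (19) is at most

$$\mathbb E\big[\|S^{-1}\|\,\|\Psi(Z)\|_F^2\big]\le\frac{Ck(k+1)\|Z\|_F^2}{\beta+\mu_{>8k}}.$$

Thus $V(Z)\ge c(\beta+\mu_{>8k})\|Z\|_F^2/k$. Averaging this with $V(Z)\ge4\operatorname{tr}(Z^2M)$ proves item 2.

**Item 3.** Here $\beta+\mu_{>8k}\ge a-8k\|M\|\ge a/2$. Substitute the identity

$$S^{-1}=a^{-1}I-a^{-2}\Psi(M)+a^{-2}\Psi(M)S^{-1}\Psi(M)$$

into the denominator of (19). The first term contributes $k(k+1)\|Z\|_F^2/a$. The second contributes a nonpositive amount, by (13).

By (14), (15) and (20), the third contributes at most

$$\frac C{a^3}\big(k^4\|M\|^2+59k^3\|M\|_F^2\big)\|Z\|_F^2\le\frac{C\epsilon k^2}{a}\|Z\|_F^2,$$

where we used $\|M\|_F^2\le a\|M\|$. Hence

$$V(Z)\ge\frac{4a\|Z\|_F^2}{(k+1)(1+C\epsilon)}.$$

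On the other hand, (7) and $\alpha_k\le2$ give $V_k(Z)\le(1+4\epsilon)\,4a\|Z\|_F^2/(k+1)$. ∎

### A.5 Proof of Theorem 3

Put $h=\min\{\lfloor k/8\rfloor,p\}$. If $h=0$, Theorem 1 gives the claim.

Otherwise, use an eigenbasis in which $M=\operatorname{diag}(M_1,M_2)$, where $M_1$ contains the $h$ largest eigenvalues. Partition $Z$ and the rows of $\bar D$ accordingly, with row blocks $\bar D^{(1)}$ and $\bar D^{(2)}$. Empty blocks are omitted.

Let $\ell=k-h\ge7k/8$ and $\Lambda=\bar D^{(1)}(\bar D^{(1)})^T$. Choose an orthogonal matrix $O$, depending measurably on $\bar D^{(1)}$ alone, such that

$$\bar DO=\begin{bmatrix}\Lambda^{1/2}&0\\U_1&U_2\end{bmatrix}.$$

Then $U_1$ and $U_2$ are independent standard Gaussian matrices with $h$ and $\ell$ columns, and they are independent of $\bar D^{(1)}$.

**Construction.** Define the symmetric matrix $G=G(Z)$ through the blocks of $O^TGO$:

$$G_{11}=\Lambda^{-1/2}Z_{11}\Lambda^{-1/2},\qquad G_{12}=\frac{\Lambda^{-1/2}Z_{12}U_2}{\ell},$$

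$$G_{22}=\frac{U_2^TZ_{22}U_2-\operatorname{tr}(Z_{22})I}{\ell(\ell+1)}-\gamma I,\qquad\gamma=\frac{\mathbb E\operatorname{tr}G_{11}}{\ell}.$$

This matrix is linear in $Z$, has finite third moments by (16), and satisfies $\mathbb E\operatorname{tr}G=0$.

The $(1,1)$ and $(1,2)$ blocks of $\mathbb E[\bar DG\bar D^T]$ are $Z_{11}$ and $Z_{12}$. By (12), its $(2,2)$ block is $\ell\gamma I+Z_{22}-\ell\gamma I=Z_{22}$. Thus (17) holds. The matrices $G(Z)$, for $Z$ in a basis of $\mathbb S^p$, together with $I_k$, therefore satisfy Definition 1.

**Variance.** By (16), $\mathbb E\|\Lambda^{-1}\|\le C/k$ and $\mathbb E\|\Lambda^{-1}\|^2\le C/k^2$. Also, $\ell\gamma^2\le(h/\ell)\,\mathbb E\|G_{11}\|_F^2$. Together with (12), these bounds give

$$\mathbb E\|G\|_F^2+\ell\gamma^2\le C\|Z\|_F^2/k^2.\tag{21}$$

It remains to bound the mean square of

$$M^{1/2}\bar DGO=\begin{bmatrix}M_1^{1/2}Z_{11}\Lambda^{-1/2}&M_1^{1/2}Z_{12}U_2/\ell\\M_2^{1/2}(U_1G_{11}+U_2G_{12}^T)&M_2^{1/2}(U_1G_{12}+U_2G_{22})\end{bmatrix}.$$

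We treat its terms separately, noting that $\operatorname{tr}M_2=\mu_{>h}$.

- The top row has mean square at most $(C/k)\big(\|M_1^{1/2}Z_{11}\|_F^2+\|M_1^{1/2}Z_{12}\|_F^2\big)$.
- Since $U_1$ is independent of $G_{11}$ and $G_{12}$, the terms containing $U_1$ have mean square at most $\mu_{>h}\mathbb E\|G\|_F^2$.
- By (12), $\mathbb E[U_2U_2^TM_2U_2U_2^T]=\ell(\ell+1)M_2+\ell\mu_{>h}I$. Hence
$$\mathbb E\|M_2^{1/2}U_2G_{12}^T\|_F^2\le\frac Ck\|M_2^{1/2}Z_{21}\|_F^2+\frac{C\mu_{>h}}{k^2}\|Z\|_F^2.$$
- By (12) and (13), with $\ell$ in place of $k$,
$$\mathbb E\|M_2^{1/2}U_2(G_{22}+\gamma I)\|_F^2=\frac{\alpha_\ell}{\ell}\|M_2^{1/2}Z_{22}\|_F^2+\frac{\mu_{>h}}{\ell(\ell+1)}\|Z_{22}\|_F^2.$$
- Finally, $\mathbb E\|\gamma M_2^{1/2}U_2\|_F^2=\ell\gamma^2\mu_{>h}$.

The four quantities $\|M_i^{1/2}Z_{ij}\|_F^2$ sum to $\operatorname{tr}(Z^2M)$. Combining these estimates with (18) and (21) gives $V(Z)\le C\phi_h(Z)=C\phi_{\lfloor k/8\rfloor}(Z)$. ∎

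### A.6 Proof of Theorem 4

**Convergence.** Let $f(K,\mathcal S)$ denote one step of (2)–(3) with an operator $\mathcal S$ in place of $\mathcal T$. It is smooth near $(K,\mathcal T)$ for every stabilizing $K$, because the Lyapunov operator and $H_{uu}$ are invertible there.

The map $f$ depends on $K$ only through the solution $P$ of (2). For $\mathcal S=\mathcal T$, this solution has zero derivative at $K^*$. Therefore $\partial_Kf(K^*,\mathcal T)=0$.

It follows that there is a closed ball of stabilizing gains around $K^*$ on which $f(\cdot,\mathcal S)$ is a contracting self-map for all $\mathcal S$ near $\mathcal T$. The exact iteration enters the interior of this ball after finitely many steps. By continuity, so does the iteration with $\mathcal S$ sufficiently near $\mathcal T$. Since $\hat{\mathcal T}\to\mathcal T$ in probability, the convergence claim follows.

**Limit law.** By the implicit function theorem, the fixed point is smooth in $\mathcal S$, with derivative $\partial_{\mathcal S}f(K^*,\mathcal T)$. Differentiating (2)–(3) gives (8), with $\Xi=(\mathcal S-\mathcal T)(P^*)$.

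Completion of squares gives

$$J(K)-J(K^*)=\operatorname{tr}\big(\Sigma_K(K-K^*)^TH_{uu}^*(K-K^*)\big),$$

where $\Sigma_K$ is the stationary state covariance under $K$ without dither. The delta method now yields

$$T\big(J(\hat K)-J(K^*)\big)=\sum_j\big(\sqrt T\langle Z_j,\Delta\rangle\big)^2+o_P(1).$$

This proves $\mathcal R=\sum_jV(Z_j)$. Summing (7) over $j$ proves (9).

**Lower bounds.** Summing item 1 of Theorem 2 gives

$$\mathcal R\ge\mathcal R_{\rm IPI}+\frac{4\beta\operatorname{tr}\Gamma}{k+1}=\Big(1+\frac{\beta\kappa}{a(k+1)}\Big)\mathcal R_{\rm IPI}.\tag{22}$$

Put $\tilde P=\Omega^{1/2}P^*\Omega^{1/2}$, so that $2\beta=\operatorname{tr}\tilde P^2$. Stationarity gives $\theta\Sigma\theta^T=\Sigma_x-\Omega\preceq s\Omega$. The nonzero eigenvalues of $M$ are those of

$$\Omega^{1/2}P^*\theta\Sigma\theta^TP^*\Omega^{1/2}\preceq s\tilde P^2.$$

Therefore

$$a\le(1+2s)\beta,\qquad\|M\|\le s\|\tilde P\|^2\le\frac{2s\chi^2\beta}{n}.$$

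Since $\kappa\ge a/\|M\|$, the quantity $\beta\kappa/a$ is at least both $\kappa/(1+2s)$ and $n/(2s\chi^2)$. This proves (10).

Finally, comparing (9) with (22), and using $\alpha_k\le2$ and $a/\beta\le1+2s$, gives $\mathcal R_k\le\max\{2,1+2s\}\,\mathcal R$. ∎
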